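# On Mixed-Binary SOCPs and the Size of Completely Positive Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Burer describes the convex hull of a mixed-binary linear set using one completely positive matrix of linear order. Its known extensions to second-order cone constraints use generalized completely positive cones. This paper shows that the ordinary cones cannot give compact descriptions in that setting. We construct mixed-binary second-order cone programs with $O(m)$ variables and constraints such that every extended formulation of the convex hull over a product of ordinary completely positive and copositive cones has dimension at least $2^m/(36m+16)$. Formulations of dimension $2^{O(m)}$ do exist. The bound concerns formulations whose constraints are independent of the linear objective. It allows arbitrary real coefficients and needs neither a Slater point nor a complexity assumption. For the same sets, the least dimension needed for accuracy $\varepsilon<1/2$ is polynomially related to $\min\{2^m,\ m+\log(1/\varepsilon)\}$. An exponential bound also holds for the epigraph of the worst-case recourse cost of a two-stage robust second-order cone program.

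**Keywords** Completely positive representation · Mixed-binary SOCP · Extended formulation · Lower bound · Robust optimization

## 1 Introduction

A completely positive program is a linear optimization problem over the cone generated by the matrices $uu^T$ with $u\ge0$. Burer [8] proved that a mixed-binary quadratic program with linear constraints is equivalent to such a program, obtained by a single lifting, and asked which other problems can be represented in this way. Burer [9], Burer and Dong [10], and Bai, Mitchell and Pang [1] extended the construction to conic, quadratic and complementarity constraints. When the convex constraints are not polyhedral, these extensions replace $u\ge0$ by $u\in\mathcal K$ for a nonpolyhedral cone $\mathcal K$. They therefore leave the setting for which most of the theory and algorithms of copositive programming were developed.

The mixed-binary second-order cone program (SOCP) is a basic test of whether this change of cone is needed. Ordinary completely positive programs represent each of its ingredients compactly. Binary variables are covered by Burer's theorem, and a second-order cone is a slice of a linear image of a completely positive cone. For bounded problems the two ingredients can also be combined, by enumerating the binary vectors. The question is whether they can be combined at polynomial cost.

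We prove that they cannot. For an explicit family with $O(m)$ variables and constraints, every formulation of the convex hull over ordinary completely positive and copositive cones has size $2^{\Omega(m)}$. The generalized lifting of [1,9] has order $O(m)$ on the same family.

Earlier lower bounds do not reach these cones. Superpolynomial bounds are known for linear [14] and semidefinite [17] formulations of combinatorial polytopes. However, Fiorini, Massar, Patra and Tiwary [13] showed that every 0/1 polytope whose vertices are recognized by a small circuit has a small completely positive formulation. A superpolynomial completely positive bound for a 0/1 polytope would thus be a circuit lower bound. Saunderson [20] gives obstructions for products of cones with short chains of faces, which apply to blocks of small order. Moreover, copositive cones of order at least five have no semidefinite representation [6]; see [18] for symmetric cones. We know of no earlier superpolynomial completely positive lower bound for the convex hull of a polynomial-size mixed-binary SOCP.

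The proof draws on three existing ideas. A lift gives a factorization of the slack function, as in Gouveia, Parrilo and Thomas [15]. A nonnegative polynomial can be translated to a point where this factorization is smooth, as in the nonrepresentability proofs of Scheiderer [21] and Fawzi [12]. The concluding count is in the spirit of Razborov's rank method [19]. The new ingredients are a family of cubics with short second-order cone certificates, and a third-derivative argument that extracts a Hadamard matrix from any sufficiently accurate copositive factorization of that family.

Section 2 defines the formulations and states the main theorem. The SOCPs are constructed in Section 3. Section 4 establishes quantitative regularity properties of semialgebraic functions, which are used in Section 5 to prove a general lower bound. Section 6 specializes that bound to mixed-binary and two-stage robust SOCPs and gives the upper bounds.

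## 2 Two Classes of Completely Positive Formulations

For a closed convex cone $\mathcal K$, let $\mathcal{CP}(\mathcal K)\triangleq\operatorname{conv}\{uu^T: u\in\mathcal K\}$. We write $\mathcal{CP}_n\triangleq\mathcal{CP}(\mathbb R^n_+)$. Its dual $\mathcal{COP}_n$ consists of the symmetric matrices $C$ with $u^TCu\ge0$ for all $u\ge0$. The following consequence of [1, Proposition 3] goes back to [8,9] in the case of binary constraints.

**Proposition 1** *Let the quadratic function $q(\omega)=h+\mathbf q^T\omega+\frac12\omega^T\mathbf Q\omega$ be nonnegative on $\{\omega\in\mathcal K: A\omega=b\}$, and let $\Gamma$ be its zero set there. Then $\omega\in\operatorname{conv}\Gamma$ if and only if some matrix $W$ satisfies*

$$
A\omega=b,\quad \operatorname{diag}(AWA^T)=b\circ b,\quad h+\mathbf q^T\omega+\tfrac12\langle\mathbf Q,W\rangle=0,\quad
\begin{pmatrix}1&\omega^T\\ \omega&W\end{pmatrix}\in\mathcal{CP}(\mathbb R_+\times\mathcal K).
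$$

Here $\circ$ is the entrywise product. Binary variables are handled by imposing $0\le z_j\le1$ and taking $q=\sum_jz_j(1-z_j)$.

We compare these generalized formulations with all formulations over the ordinary cones, however they are obtained.

**Definition 1** A *standard formulation* is a set $F=\pi(\mathcal C\cap\mathcal L)$, where $\mathcal C$ is a nonempty finite product of cones $\mathcal{CP}_n$ and $\mathcal{COP}_n$ of arbitrary orders, $\mathcal L$ is an affine subspace, and $\pi$ is an affine map. Its *size* is $\dim\mathcal C$. For a convex set $S$ and $\varepsilon\ge0$, we denote by $\operatorname{sz}_\varepsilon(S)$ the least size of a standard formulation whose Hausdorff distance from $S$ in the maximum norm is at most $\varepsilon$.

For compact $S$, the distance condition says that the infima of every linear objective $c^T\omega$ over $F$ and over $S$ differ by at most $\varepsilon\|c\|_1$. For $\varepsilon=0$ we require only that $F$ and $S$ have the same closure, so optimal values need not be attained.

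Linear, second-order cone and semidefinite constraints can be included in a standard formulation at polynomial cost. Indeed, $\mathbb R_+=\mathcal{CP}_1$, and the positive semidefinite cone of order $n$ is the image of $\mathcal{CP}_{2n}$ under $X\mapsto[I_n,-I_n]X[I_n,-I_n]^T$.

**Theorem 1** *For each $m\ge1$ there is an explicit compact set $\Phi_m\subseteq[0,1]^{O(m)}$ defined by $3m$ binary restrictions, $O(m)$ linear and convex quadratic inequalities, and $96$ three-dimensional second-order cone constraints. Each constraint has $O(1)$ variables and integer coefficients of magnitude $O(m^2)$. The set $S_m\triangleq\operatorname{conv}\Phi_m$ has the following properties.*

1. *There is an absolute constant $c>0$ such that, for $0\le\varepsilon<1/2$,*
$$
\operatorname{sz}_\varepsilon(S_m)\ \ge\ \min\left\{\frac{2^m}{36m+16},\ \Big(\log_2\frac1\varepsilon\Big)^{c}\right\},
$$
*where $\log_2(1/0)=\infty$. Also, $\operatorname{sz}_\varepsilon(S_m)\ge3m$.*
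2. *$S_m$ equals a standard formulation of size $O(m8^m)$. For $0<\varepsilon<1/2$, we have $\operatorname{sz}_\varepsilon(S_m)=O(m^2\log^2(m/\varepsilon))$.*
3. *$S_m$ is a projection of a slice of $\mathcal{CP}(\mathcal K)$, where $\mathcal K$ has dimension $O(m)$ and is a product of half-lines and three-dimensional second-order cones.*

The proof is completed in Section 6. Parts 1 and 2 determine the size up to a polynomial at every accuracy below $1/2$.

**Corollary 1** *Let $0\le\varepsilon<1/2$ and $L\triangleq\min\{2^m,\ m+\log_2(1/\varepsilon)\}$. Then $L^{c'}\le\operatorname{sz}_\varepsilon(S_m)\le O(L^4)$ for an absolute constant $c'>0$.*

*Proof* The upper bound follows from part 2. Let $N=\operatorname{sz}_\varepsilon(S_m)\ge3m$. By part 1, either $2^m\le N(12N+16)$ or $\log_2(1/\varepsilon)\le N^{1/c}$. In both cases $L\le N^{O(1)}$. □

## 3 A Family of Mixed-Binary SOCPs

### 3.1 Cubics with short certificates

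Take three trees, indexed by $i=1,2,3$. Each has a root and three legs of $m$ edges, indexed by $j=1,2,3$. We attach a variable $x_{ijk}$ to the $k$th node of leg $j$ in tree $i$. The symbols $x_{i10},x_{i20},x_{i30}$ all denote the variable at the root. The number of variables is $d\triangleq9m+3$. Set $I\triangleq[0,1]^d$ and $\mathcal B\triangleq\{0,1\}^{3\times m}$.

For $\sigma\in\{-1,1\}^{3\times m}$ and $\xi\in\mathbb R^d$, define

$$
H_{ij}(\xi)\triangleq\sum_{k=1}^m(\xi_{ijk}-\sigma_{jk}\xi_{ij,k-1})^2,\qquad
f_\sigma(\xi)\triangleq4m\sum_{i,j=1}^3H_{ij}(\xi)+\det(\xi_{ijm})_{i,j=1}^3. \tag{1}
$$

Let $P_{jk}\triangleq\sigma_{j1}\cdots\sigma_{jk}$, with $P_{j0}\triangleq1$ and $P_j\triangleq P_{jm}$. Let $t^i\in\mathbb R^d$ have entry $P_{jk}$ at node $(i,j,k)$ and vanish on the other two trees. Every $H_{ij}$ vanishes on each of these vectors, and the matrix in (1) then has only one nonzero row. Hence

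$$
f_\sigma(st^i)=0\qquad\text{for all }s\in\mathbb R,\ i=1,2,3. \tag{2}
$$

Let $\mathcal G$ consist of the following pairs $(\psi,g)$ of polynomials in $x$, with all signs chosen independently.

(a) The pairs $(1,\ x_{ijk}\pm x_{ij,k-1})$, for every edge.

(b) The pairs $(1,\ (k-1)x^{(k)}\pm kx^{(k-1)}\pm x^{(0)})$, for $2\le k\le2m$. Here $x^{(0)},\dots,x^{(2m)}$ are the variables along the path from $x_{i1m}$ to $x_{ijm}$, for $i\in\{1,2,3\}$ and $j\in\{2,3\}$.

(c) For each permutation $(i,i',i'')$ of $(1,2,3)$, the pairs with
$$
\psi\in\{x_{i1m},\ 1-x_{i1m}\},\qquad g=x_{i'2m}\pm x_{i'1m}\pm x_{i''3m}\pm x_{i''1m}.
$$

There are $O(m)$ pairs, of which $96$ are of type (c). The list does not depend on $\sigma$. It defines a convex cone of polynomials that are nonnegative on $I$:

$$
\mathcal Q\triangleq\Big\{\sum_{(\psi,g)\in\mathcal G}\psi\cdot(1,g)\,M_{\psi,g}\,(1,g)^T\ :\ M_{\psi,g}\succeq0\Big\}.
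$$

**Lemma 1** *For every $\sigma$ and every $a\in I$, the polynomial $x\mapsto f_\sigma(x-a)$ belongs to $\mathcal Q$.*

*Proof* Put $\xi=x-a$. Each $g$ is linear, so $\psi(x)g(\xi)^2\in\mathcal Q$ for $(\psi,g)\in\mathcal G$. For $j=2,3$ let $r_{ij}\triangleq\xi_{ijm}-P_1P_j\xi_{i1m}$.

Induction on $n$ gives the identity

$$
\sum_{k=1}^n(\theta_k-\theta_{k-1})^2-\frac{(\theta_n-\theta_0)^2}{n}
=\sum_{k=2}^n\frac{\big((k-1)\theta_k-k\theta_{k-1}+\theta_0\big)^2}{k(k-1)}.
$$

Apply it with $n=2m$ along a path in (b), taking $\theta_k$ to be $\xi^{(k)}$ times the entry of $t^i$ at the same node. This shows that $2m(H_{i1}+H_{ij})-r_{ij}^2\in\mathcal Q$. Summing over $i$ and $j$ and adding squares from (a), we obtain

$$
4m\sum_{i,j}H_{ij}-\sum_i(r_{i2}^2+r_{i3}^2)\in\mathcal Q. \tag{3}
$$

For a permutation $(i,i',i'')$, let $e\triangleq\operatorname{sgn}(i,i',i'')\,\xi_{i1m}$. Column operations give $\det(\xi_{ijm})=\sum e\,r_{i'2}r_{i''3}$, summed over the six permutations. Therefore

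$$
\sum_i(r_{i2}^2+r_{i3}^2)+\det(\xi_{ijm})
=\frac14\sum\Big[(1+e)(r_{i'2}+r_{i''3})^2+(1-e)(r_{i'2}-r_{i''3})^2\Big]. \tag{4}
$$

The affine functions $1\pm e$ of $x_{i1m}$ are nonnegative on $[0,1]$, so they are nonnegative combinations of $x_{i1m}$ and $1-x_{i1m}$. By (c), the polynomial (4) lies in $\mathcal Q$. Adding (3) and (4) gives the result. □

### 3.2 The feasible set and some valid inequalities

Let $\mathcal M$ be the set of nonconstant monomials that occur in $\psi$, $\psi g$ or $\psi g^2$ for some $(\psi,g)\in\mathcal G$. Introduce a variable $\lambda_\mu$ for each $\mu\in\mathcal M$. For a polynomial $h$ in the span of $\{1\}\cup\mathcal M$, let $\lambda[h]$ be the result of replacing each $\mu$ by $\lambda_\mu$.

For the edge $e$ joining the nodes $p=(i,j,k)$ and $p'=(i,j,k-1)$, write $z_e\triangleq z_{jk}$ and introduce variables $w_{e,\mu}$ for $\mu\in\{x_p,x_{p'},x_px_{p'}\}$. The set $\Phi_m$ consists of all $\omega=(\lambda,z,w)$ such that

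$$
\begin{aligned}
&\begin{pmatrix}\lambda[\psi]&\lambda[\psi g]\\ \lambda[\psi g]&\lambda[\psi g^2]\end{pmatrix}\succeq0\quad\text{for all }(\psi,g)\in\mathcal G,\\
&0\le w_{e,\mu}\le z_e,\qquad \lambda_\mu+z_e-1\le w_{e,\mu}\le\lambda_\mu,\\
&0\le\lambda_\mu\le1,\qquad z\in\mathcal B.
\end{aligned} \tag{5}
$$

A semidefinite constraint of order two is a three-dimensional second-order cone constraint, and it is a convex quadratic inequality when $\psi=1$. Thus (5) has the form stated in Theorem 1. Its linear constraints force $w_{e,\mu}=z_e\lambda_\mu$. Writing the binary restrictions as $0\le z\perp\mathbf 1-z\ge0$ also makes (5) a conic complementarity system of the kind studied in [1].

For $(z,x)\in\mathcal B\times I$, let $\omega(z,x)\in\Phi_m$ be the point with $\lambda_\mu=\mu(x)$ and $w_{e,\mu}=z_e\mu(x)$. For $y,z\in\mathcal B$, let $\sigma(y,z)_{jk}\triangleq(-1)^{y_{jk}z_{jk}}$.

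**Proposition 2** *For each $(y,a)\in\mathcal B\times I$ there is an affine function $\ell_{y,a}$, nonnegative on $S_m$, such that*

$$
\ell_{y,a}(\omega(z,x))=f_{\sigma(y,z)}(x-a)\qquad\text{for all }(z,x)\in\mathcal B\times I. \tag{6}
$$

*Its coefficients are polynomials of degree at most three in $a$, and their absolute values sum to $O(m^2)$.*

*Proof* With $\mathbf 1$ denoting the all-ones array, define

$$
\ell_{y,a}\triangleq\lambda[f_{\mathbf 1}(\cdot-a)]
+16m\sum_{e=\{p,p'\}}y_e\big(w_{e,x_px_{p'}}-a_{p'}w_{e,x_p}-a_pw_{e,x_{p'}}+a_pa_{p'}z_e\big).
$$

For $\sigma=\sigma(y,z)$ we have $(\xi_p-\sigma_e\xi_{p'})^2=(\xi_p-\xi_{p'})^2+4y_ez_e\xi_p\xi_{p'}$. Hence $\ell_{y,a}=\lambda[f_{\sigma(y,z)}(\cdot-a)]$ on $\Phi_m$. This gives (6), and it gives nonnegativity by Lemma 1 and (5). The assertion about the coefficients follows from the formula. □

The certificate in Lemma 1 depends on the products $P_j$, which are parities of many bits of $y$ and $z$. The inequality $\ell_{y,a}$ does not contain these products. We will show that a standard formulation must nevertheless account for them.

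## 4 Local Regularity of Semialgebraic Functions

In this section and the next, $\nu\ge\max\{m,2\}$ is a size parameter and $0<\eta\le1$ is an error parameter. We use the following terms.

- A quantity is *moderate* if its absolute value is at most $2^{\nu^{O(1)}}$.
- It is *negligible* if its absolute value is at most $2^{\nu^{O(1)}}\eta^\gamma$ for a constant $\gamma>0$. We write $s\approx s'$ when $s-s'$ is negligible.
- A set in $\nu^{O(1)}$ real variables is *tame* if it is a Boolean combination of sign conditions on moderately many polynomials of moderate degree. A function is tame if its graph is tame.

No bound is placed on the coefficients of these polynomials. In each lemma, the implied constants in the conclusion depend only on those in the hypotheses. The constructions are nested to bounded depth, so all constants in the application are absolute.

We use four published facts.

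**(F1)** A prenex formula with a bounded number of quantifier blocks, $k\ge2$ variables, and $s\ge2$ real polynomials of degree at most $D\ge2$ is equivalent to a quantifier-free formula with $(sD)^{k^{O(1)}}$ polynomials of degree $D^{k^{O(1)}}$ [3, Chapter 14]. Thus tameness is preserved by definitions that use moderately many tame objects, $\nu^{O(1)}$ variables and boundedly many blocks.

**(F2)** A family of $s$ polynomials of degree at most $D$ in $k$ variables realizes $(O(sD))^k$ sign vectors [3, Chapter 7].

**(F3)** If $p$ is a polynomial of degree at most $D$ and $E\subseteq I$ has Lebesgue measure $|E|>0$, then $\sup_I|p|\le(4d/|E|)^D\sup_E|p|$ [7].

**(F4)** A semialgebraic function on a subset of $\mathbb R^d$ is of class $C^4$ on an open subset whose complement in the domain has measure zero [5].

The next two lemmas are estimates of the kind used in quantitative semialgebraic geometry [23]. We prove them because their dependence on $d$ matters here.

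**Lemma 2** *Given moderately many tame functions $h:I\to\mathbb R_+$, there is a tame set $\Omega\subseteq I$, with $1/|\Omega|$ moderate, such that $h(x')\le2h(x)$ for every given $h$ and all $x,x'\in\Omega$.*

*Proof* The graph of $h$ has empty interior. It therefore lies in the zero set of the product of the nonzero polynomials describing it. So

$$
\sum_{k=0}^Dp_k(x)h(x)^k=0,
$$

where $D$ is moderate and the $p_k$ are polynomials of degree at most $D$, not all zero. Let $A_k\triangleq\sup_I|p_k|$. By (F3), the inequality $|p_k(x)|\ge(\theta/4d)^DA_k$ fails on a set of measure at most $\theta$. Choose $\theta\in(0,1)$, with $1/\theta$ moderate, so that these inequalities hold for all $h$ and $k$ on a set $E$ with $|E|\ge1/2$.

Let $x\in E$ and $h(x)>0$. The terms with $A_k>0$ are nonzero and sum to zero. The two largest in absolute value, with indices $k\ne l$, thus differ by a factor of at most $D$. It follows that

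$$
\Big|\log_2h(x)-\frac{\log_2(A_k/A_l)}{l-k}\Big|\le\log_2D+D\log_2(4d/\theta).
$$

Hence the positive values of $h$ on $E$ lie in moderately many intervals $[2^n,2^{n+1})$ with $n\in\mathbb Z$.

Consider the conditions $h(x)=0$ and $2^n\le h(x)<2^{n+1}$, for all given $h$ and these values of $n$. They are tame and moderate in number. By (F2), they have moderately many joint truth patterns on $I$. Choose the pattern that covers the largest part of $E$, and let $\Omega$ be the set of all points of $I$ with that pattern. □

**Lemma 3** *Let $\Omega\subseteq I$ be tame with $1/|\Omega|$ moderate, and let moderately many tame functions on $\Omega$ be given. Suppose that some of them are bounded in absolute value by a moderate number $M\ge1$. Then $\Omega$ contains a closed axis-parallel cube $U$ of side $\rho$, with $1/\rho$ moderate, near which all the functions are $C^4$. On $U$, the functions bounded by $M$ have moderate partial derivatives of orders up to four.*

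*Proof* Let $\Omega_0$ be the set of interior points of $\Omega$ near which all the functions are $C^4$. By (F4), $|\Omega_0|=|\Omega|$. By (F1), the set $\Omega_0$ and all partial derivatives of order at most four on it are tame.

Let $h$ be a partial derivative of order $k\le3$ of one of the functions bounded by $M$. For $T\ge1$ and a coordinate $p$, consider

$$
\{x\in\Omega_0:\ |h(x)|\le MT^k,\ |\partial_ph(x)|>MT^{k+1}\}.
$$

This set is tame, so it meets each line parallel to the $p$th axis in at most $B$ intervals, where $B$ is moderate and independent of $T$. On each interval $h$ is monotone and changes by at most $2MT^k$, so the interval has length at most $2/T$. The set therefore has measure at most $2B/T$.

There are moderately many such sets. We can thus choose a moderate $T$ for which the tame set $G\subseteq\Omega_0$ obtained by removing them has $|G|\ge|\Omega|/2$. By induction on $k$, the derivatives of order $k\le4$ in question are bounded by $MT^k$ on $G$.

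Finally, let $G_p\triangleq\{x: x+([0,\rho]^p\times\{0\}^{d-p})\subseteq G\}$, so that $G_0=G$. Each $G_p$ is defined directly from $G$ with one quantifier block. Hence it meets every line in at most $B'$ intervals, with $B'$ moderate and independent of $p$ and $\rho$. Passing from $G_{p-1}$ to $G_p$ removes length at most $\rho$ from each interval in direction $p$. Thus $|G_d|\ge|G|-dB'\rho$, which is positive for $\rho=|G|/(2dB')$. Any point of $G_d$ is a corner of a suitable cube. □

**Lemma 4** *Let $h$ be $C^4$ on an axis-parallel box whose sides have length at least $\rho$, where $\rho\le1$ and $1/\rho$ is moderate. If $h$ is negligible and its partial derivatives of orders up to four are moderate, then its partial derivatives of orders up to three are negligible.*

*Proof* For $0<s\le\rho/2$, Taylor's formula gives

$$
|\partial_ph|\le\frac2s\sup|h|+\frac s2\sup|\partial_p^2h|.
$$

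If $\gamma$ is the exponent in the bound for $h$, take $s=\rho\eta^{\gamma/2}/2$. This shows that $\partial_ph$ is negligible. Apply the same argument to the first and then the second derivatives. □

## 5 A Lower Bound for Standard Formulations

We now show that any standard formulation that reproduces the slack values (6) accurately is large.

**Theorem 2** *There is an absolute constant $C_0$ with the following property. Let $F$ be a standard formulation of size $N$, and let $0<\eta\le2^{-(N+m)^{C_0}}$. For $(y,a)\in\mathcal B\times I$, let $h_{y,a}$ be affine functions whose coefficients are polynomials of degree at most three in $a$. Assume that*

(i) *$h_{y,a}\ge-\eta$ on $F$ for all $(y,a)$;*

(ii) *for each $(z,x)\in\mathcal B\times I$, some $\omega\in F$ satisfies $|h_{y,a}(\omega)-f_{\sigma(y,z)}(x-a)|\le\eta$ for all $(y,a)$.*

*Then $N\ge2^m/(36m+16)$.*

*Proof* Write $F=\pi(\mathcal C\cap\mathcal L)$, and use the conventions of Section 4 with $\nu=N+m$. All estimates below are uniform in $y$ and $z$.

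**Step 1: a tame factorization.** We construct tame maps $X(z,\cdot):I\to\mathcal C$ and $Y(y,\cdot):I\to\mathcal C^*$ such that

$$
\big|\langle X(z,x),Y(y,a)\rangle-f_{\sigma(y,z)}(x-a)\big|\le8\eta. \tag{7}
$$

A tame family of nonempty closed sets has a tame selection: take the lexicographically first point of least norm and apply (F1). By Carathéodory's theorem, each completely positive block is a sum of $N$ matrices $uu^T$ with $u\ge0$. In both selections below we include these vectors among the variables, so that they too are tame.

A point that satisfies (ii) at $x$ has error at most $2\eta$ at all nearby $x$. By compactness of $I$, there is therefore an $R$ such that all the sets

$$
\{X\in\mathcal C\cap\mathcal L:\ \|X\|\le R,\ \ |h_{y,a}(\pi X)-f_{\sigma(y,z)}(x-a)|\le2\eta\ \text{ for all }(y,a)\}
$$

are nonempty. They are closed, and by (F1) they form a tame family, whatever the value of $R$. Select $X(z,x)$ from them.

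Let $\mathcal C'\triangleq\mathbb R_+\times\mathcal C$ and $\mathcal L'\triangleq\operatorname{span}(\{1\}\times\mathcal L)$. Fix $(y,a)$, and consider the linear functional whose value at $(1,X)$ is $h_{y,a}(\pi X)+\eta$. By (i), it is nonnegative at the points of $\mathcal C'\cap\mathcal L'$ with positive first coordinate. These points are dense in $\mathcal C'\cap\mathcal L'$ because $F\ne\emptyset$. The functional therefore belongs to

$$
(\mathcal C'\cap\mathcal L')^*=\operatorname{cl}(\mathcal C'^*+\mathcal L'^\perp).
$$

So there are $s\ge0$ and $Y\in\mathcal C^*$ such that $s+\langle X,Y\rangle$ approximates it within $\eta$ for all $X\in\mathcal L$ with $\|X\|\le R$. This gives

$$
|s+\langle X(z,x),Y\rangle-f_{\sigma(y,z)}(x-a)|\le4\eta.
$$

Taking $x=a$ shows that $s\le4\eta$. The closed set of $Y\in\mathcal C^*$ satisfying (7) for all $(z,x)$ is thus nonempty. These sets again form a tame family, from which we select $Y(y,a)$.

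Expanding the completely positive blocks on both sides gives

$$
\langle X(z,x),Y(y,a)\rangle=\sum_\alpha u_\alpha(z,x)^TC_\alpha(y,a)\,u_\alpha(z,x)+\sum_\beta v_\beta(y,a)^TD_\beta(z,x)\,v_\beta(y,a). \tag{8}
$$

There are at most $N^2$ terms. The vectors $u_\alpha$ and $v_\beta$ are nonnegative, each $C_\alpha$ is a copositive block of $Y$, and each $D_\beta$ is a copositive block of $X$. By (1) and (7), every term lies between $0$ and $\Theta\triangleq144m^2+14$.

**Step 2: polarization on a small cube.** Apply Lemma 2 to all coordinates of all the maps $u_\alpha(z,\cdot)$ and $v_\beta(y,\cdot)$, obtaining a set $\Omega$. Fix $\alpha,z,y$ and omit them from the notation. For $x,x'\in\Omega$ we have

$$
u(x)+s\,u(x')\ge0\qquad\text{whenever }|s|\le1/2. \tag{9}
$$

Let $q=u(x)^TC(a)u(x)$. Copositivity gives $q+2s\,u(x)^TC(a)u(x')+s^2\Theta\ge0$ for these $s$. Taking $s=\pm\frac12\sqrt{q/\Theta}$, or letting $s\to0$ if $q=0$, we obtain

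$$
|u(x)^TC(a)u(x')|\le2\sqrt{\Theta\;u(x)^TC(a)u(x)}\le2\Theta. \tag{10}
$$

The set $u(\Omega)$ is bounded. Choose $x_1,\dots,x_r\in\Omega$ so that the vectors $u(x_k)$ form a basis of its span, with volume at least half the supremum over all such bases. By Cramer's rule, $u(x)=\sum_k\phi_k(x)u(x_k)$ on $\Omega$, where the $\phi_k$ are tame and $|\phi_k|\le2$. Thus

$$
u(x)^TC(a)u(x')=\sum_{k,l}\phi_k(x)\phi_l(x')c_{kl}(a),\qquad c_{kl}(a)\triangleq u(x_k)^TC(a)u(x_l), \tag{11}
$$

and $|c_{kl}|\le2\Theta$ by (10). The sum is empty if $u$ vanishes on $\Omega$. Exchanging the roles of $x$ and $a$ gives the analogues of (10) and (11) for $v(a)^TD(x)v(a')$.

Apply Lemma 3 to all the functions $\phi_k$ and $c_{kl}$ and their analogues. Include also the entries of $u_\alpha$, $v_\beta$, $X$ and $Y$, for which we need only smoothness. We obtain a cube $U$ with center $x^0$ and side $\rho$. For $\xi,\xi',\zeta\in[-\rho/4,\rho/4]^d$, define $\kappa\triangleq\kappa_1+\kappa_2$, where

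$$
\begin{aligned}
\kappa_1(\xi,\xi',\zeta)&\triangleq\sum_\alpha u_\alpha(z,x^0+\xi)^T\,C_\alpha(y,x^0)\,u_\alpha(z,x^0+\xi'),\\
\kappa_2(\xi,\xi',\zeta)&\triangleq\sum_\beta v_\beta(y,x^0+\zeta-\xi)^T\,D_\beta(z,x^0+\zeta)\,v_\beta(y,x^0+\zeta-\xi').
\end{aligned}
$$

By (11) and its analogue, $\kappa$ has moderate derivatives of orders up to four. Write $\sigma=\sigma(y,z)$. From (7) and (8),

$$
\kappa(\xi,\xi,\xi)\approx f_\sigma(\xi). \tag{12}
$$

If $x-a$ is a multiple of some $t^i$, then (2) and (7) show that every term of (8) is at most $8\eta$. By (10), its analogue, and the symmetry of $\kappa$ in $\xi$ and $\xi'$,

$$
\kappa(\xi,\xi',\zeta)\approx0\qquad\text{if }\xi\text{ or }\xi'\text{ is a multiple of some }t^i. \tag{13}
$$

This includes the cases $\xi=0$ and $\xi'=0$.

**Step 3: a third derivative.** Let $b^i\in\mathbb R^d$ agree with $t^i$ at the nodes $(i,i,k)$, $1\le k\le m$, and vanish elsewhere. Then

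$$
b^i\text{ depends only on row }i\text{ of }\sigma,\qquad b^i-t^i\text{ does not depend on row }i\text{ of }\sigma. \tag{14}
$$

At $\xi=s_1b^1+s_2b^2+s_3b^3$, the determinant in (1) equals $s_1s_2s_3P_1P_2P_3$. The third derivative of $f_\sigma$ along $b^1,b^2,b^3$ is therefore $P_1P_2P_3=(-1)^{\langle y,z\rangle}$.

Let $\partial_b$, $\partial'_b$ and $\partial''_b$ denote differentiation along $b$ in the first, second and third argument of $\kappa$. All the directions that we use have entries in $\{0,\pm1\}$, so Lemma 4 applies to these directional derivatives. Applied to (12), it gives

$$
(-1)^{\langle y,z\rangle}\approx\prod_{i=1}^3\big(\partial_{b^i}+\partial'_{b^i}+\partial''_{b^i}\big)\,\kappa\,(0,0,0). \tag{15}
$$

Expand the product into $27$ terms. By (13) and Lemma 4, a term is negligible if it has no derivative in the first argument or none in the second. Discard these terms.

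Each remaining term has three derivatives and differentiates both of the first two arguments. It therefore differentiates the third argument at most once, and one of the first two exactly once. Fix such an argument for each term, independently of $(y,z)$, and let $b^i$ be the direction used there.

Replacing this $b^i$ by $b^i-t^i$ changes the term by a negligible amount. Indeed, the change is a third derivative of $(s,\xi',\zeta)\mapsto\kappa(st^i,\xi',\zeta)$, or of its counterpart for the second argument, and (13) and Lemma 4 apply.

Make these replacements and group the terms by the index $i$. We obtain

$$
(-1)^{\langle y,z\rangle}\approx R_1(z,y)+R_2(z,y)+R_3(z,y). \tag{16}
$$

By (14), all three directions in every term of $R_i$ are independent of row $i$ of $y$ and of row $i$ of $z$.

**Step 4: comparison of ranks.** Regard $R_i$ as a matrix of order $8^m$, with rows indexed by $z$ and columns by $y$. Let $N_1$ and $N_2$ be the total dimensions of the completely positive and the copositive factors of $\mathcal C$, so that $N_1+N_2=N$.

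Consider first the contribution of $\kappa_1$ to $R_i$. Fix the entries $y_{jk}$ with $j\ne i$, which selects one of $4^m$ groups of columns. Within this group the directions depend only on $z$. The contribution is then a linear combination of the $N_1$ entries in the copositive blocks of $Y(y,x^0)$, with coefficients depending only on $z$. Its rank on the group is at most $N_1$, so its total rank is at most $4^mN_1$.

For $\kappa_2$, fix the entries $z_{jk}$ with $j\ne i$, which selects one of $4^m$ groups of rows. The directions now depend only on $y$, and each $D_\beta$ is differentiated at most once. The contribution is a linear combination of the $N_2$ entries in the copositive blocks of $X(z,x^0)$ and their $d$ first partial derivatives, with coefficients depending only on $y$. Its total rank is at most $4^m(d+1)N_2$. Hence

$$
r\triangleq\operatorname{rank}(R_1+R_2+R_3)\le3\cdot4^m(9m+4)N. \tag{17}
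$$

Choose $C_0$ so large that the negligible error in (16) is at most $1/2$. The left side of (16) is a Hadamard matrix of order $n=8^m$, all of whose singular values equal $\sqrt n$. Its squared Frobenius distance from any matrix of rank $r$ is at least $n(n-r)$. Thus $n(n-r)\le n^2/4$, and $r\ge\frac34\,8^m$. Together with (17), this gives $N\ge2^m/(36m+16)$. □

*Remark 1* The orthant enters through (9). Two nonnegative vectors with comparable coordinates lie in the relative interior of the same face, so each can be perturbed in both directions along the other. The same polyhedral geometry underlies the piecewise structure in [1, Corollary 3]. Property (9) fails for distinct extreme rays of a second-order cone, which is why the generalized formulations escape the bound.

## 6 Specializations of Theorem 2

### 6.1 Mixed-binary SOCPs

*Proof of Theorem 1* We use the set $\Phi_m$ defined by (5).

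1\. Let $F$ have size $N$ and distance at most $\varepsilon<1/2$ from $S_m$. Suppose that the projection of $F$ on the $z$ coordinates lies in a hyperplane $\langle g,z\rangle=g_0$ with $\|g\|_1=1$. Every $z\in\mathcal B$ occurs in $\Phi_m$, so the values of $\langle g,z\rangle$ on $\mathcal B$ differ by at most $2\varepsilon<1$. But their maximum and minimum differ by $1$. The projection is therefore full-dimensional, and $N\ge3m$.

Let $\Lambda=O(m^2)$ be the coefficient bound in Proposition 2, and take $h_{y,a}=\ell_{y,a}$. Conditions (i) and (ii) of Theorem 2 hold for every $\eta>\Lambda\varepsilon$. If $N<(\log_2(1/\varepsilon))^c$, then $\varepsilon<2^{-N^{1/c}}$. Since $N\ge3m$, this implies $\Lambda\varepsilon<2^{-(N+m)^{C_0}}$ when $c$ is a small enough absolute constant. Theorem 2 then gives $N\ge2^m/(36m+16)$.

2\. For fixed $z$, the system (5) describes a compact convex set by $O(m)$ linear constraints and semidefinite constraints of order two. The disjunctive formulation [2,11] of the convex hull takes one homogenized copy for each $z$, with nonnegative weights summing to one. Representing each semidefinite block by $\mathcal{CP}_4$ gives size $O(m8^m)$.

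For the approximate formulation, let $\lambda^0_\mu\triangleq\int_I\mu\,dx$. For $(\psi,g)\in\mathcal G$, the function $s_0+s_1g$ is affine in at most four variables, and its coefficient vector has norm at least $\|(s_0,s_1)\|$. Equivalence of norms in this bounded dimension gives

$$
\int_I\psi\,(s_0+s_1g)^2\,dx\ge c_0(s_0^2+s_1^2)
$$

for an absolute constant $c_0>0$. So every matrix in (5) has least eigenvalue at least $c_0$ at $\lambda^0$.

A symmetric matrix $M$ of order two is positive semidefinite exactly when $\|(M_{11}-M_{22},2M_{12})\|\le\operatorname{tr}M$. For $0<\delta\le1/2$, Ben-Tal and Nemirovski [4] give a polyhedral relaxation with $O(\log(1/\delta))$ variables and constraints that implies the same inequality with right side $(1+\delta)\operatorname{tr}M$. Apply it to every matrix in (5). The traces are $O(m^2)$, so at each point of the relaxation the least eigenvalues are at least $-O(m^2\delta)$.

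Take $\delta$ to be a small constant times $\varepsilon/m^2$. Replacing $\lambda$ by $(1-\varepsilon)\lambda+\varepsilon\lambda^0$ and recomputing $w$ then moves any point of the relaxation into $\Phi_m$, by a distance of at most $\varepsilon$. The relaxation is a mixed-binary linear system with $O(m\log(m/\varepsilon))$ variables and constraints. Proposition 1, with $\mathcal K$ an orthant, represents its convex hull by one completely positive matrix of that order.

3\. Add slack variables to (5) and apply Proposition 1 with $q=\sum_{j,k}z_{jk}(1-z_{jk})$. □

### 6.2 Valid inequalities and two-stage robust SOCPs

Under suitable recourse assumptions, two-stage robust linear programs with polyhedral uncertainty have compact copositive reformulations [16,22]. Theorem 2 limits the extension of these results to second-order cone recourse.

Let the first-stage decision be an affine function $\ell$ of $(\lambda,z,w)$, identified with its $O(m)$ coefficients. Extend $\omega(z,x)$ to $z\in[0,1]^{3\times m}$ by the same formula as before, and define

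$$
Z_m(\ell)\triangleq\sup_{z\in[0,1]^{3\times m}}\ \inf\big\{s:\ s+\ell(\omega(z,\cdot))\in\mathcal Q+\operatorname{cone}\{\mu,\,1-\mu:\mu\in\mathcal M\}\big\}.
$$

Equating coefficients makes the inner problem an SOCP with $O(m)$ variables and equations. Its constraint matrix is fixed, and its right-hand side is linear in $\ell$ and affine in $z$. The generators $\mu$ and $1-\mu$ make it feasible for every right-hand side. It is bounded below because every polynomial in the cone is nonnegative on $I$. Thus $Z_m$ is the worst-case cost of a problem with fixed and complete recourse and box uncertainty.

**Theorem 3** *Let $V_m$ be the cone of affine functions that are nonnegative on $S_m$. Both $\operatorname{sz}_0(V_m)$ and $\operatorname{sz}_0(\operatorname{epi}Z_m)$ are at least $2^m/(36m+16)$.*

*Proof* We have $Z_m(\ell+s)=Z_m(\ell)-s$. The map $(\ell,s)\mapsto\ell+s$ therefore sends $\operatorname{epi}Z_m$ onto $W_m\triangleq\{\ell:Z_m(\ell)\le0\}$, and it suffices to treat $V_m$ and $W_m$.

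Every member of either set is nonnegative at all points $\omega(z,x)$. Both sets contain every $\ell_{y,a}$. For $V_m$ this is Proposition 2. For $W_m$, Lemma 1 and (6) give $\ell_{y,a}(\omega(z,\cdot))\in\mathcal Q$ for binary $z$, and hence for all $z$ in the box by convexity.

Let $F$ be a standard formulation with the same closure as one of the two sets. Put $h_{y,a}(\ell)\triangleq\ell(\omega(y,\mathbf 1-a))$. These functions are nonnegative on $F$, and their coefficients have degree at most three in $a$. Since $\sigma(y,z)=\sigma(z,y)$, equation (6) gives

$$
h_{y,a}(\ell_{z,\mathbf 1-x})=f_{\sigma(y,z)}(x-a).
$$

The point $\ell_{z,\mathbf 1-x}$ lies in the closure of $F$. Conditions (i) and (ii) thus hold for every $\eta>0$, and Theorem 2 applies. □

## 7 Conclusions and Future Work

Ordinary completely positive programs describe binary variables compactly and describe second-order cones compactly, but the convex hull of a combination of the two can require exponential size. Adding copositive or semidefinite blocks does not remove this cost. The generalized cones of [1,9,10] can therefore give an exponential saving even on sets that the ordinary cones represent exactly. For the sets $S_m$, the better of enumeration and polyhedral approximation is optimal up to a polynomial at every accuracy below $1/2$.

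The results concern a single feasible set that serves all linear objectives. They do not address reductions whose constraints depend on the objective.

We leave two questions open. The first is whether the $96$ cone constraints of type (c) can be dispensed with, so that an exponential bound holds for mixed-binary programs with only linear and convex quadratic inequalities. The second is whether polynomial-size standard formulations always exist for bounded mixed-binary SOCPs in which the total number of nonlinear constraints is fixed.

## References

1. L. Bai, J. E. Mitchell, and J.-S. Pang. On QPCCs, QCQPs and completely positive programs. Manuscript, October 2014, to which our numbering refers. Published as: On conic QPCCs, conic QCQPs and completely positive programs. *Mathematical Programming*, 159:109–136, 2016.
2. E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.
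3. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.
4. A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2):193–205, 2001.
5. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
6. M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.
7. Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.
8. S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Mathematical Programming*, 120(2):479–495, 2009.
9. S. Burer. Copositive programming. In *Handbook on Semidefinite, Conic and Polynomial Optimization*, pages 201–218. Springer, 2012.
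10. S. Burer and H. Dong. Representing quadratically constrained quadratic programs as generalized copositive programs. *Operations Research Letters*, 40(3):203–206, 2012.
11. S. Ceria and J. Soares. Convex programming for disjunctive convex optimization. *Mathematical Programming*, 86:595–614, 1999.
12. H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. *Communications in Mathematical Physics*, 386:1319–1335, 2021.
13. S. Fiorini, S. Massar, M. K. Patra, and H. R. Tiwary. Generalised probabilistic theories and conic extensions of polytopes. arXiv:1310.4125, 2013.
14. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.
15. J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.
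16. G. A. Hanasusanto and D. Kuhn. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Operations Research*, 66(3):849–869, 2018.
17. J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, pages 567–576, 2015.
18. M. Nishijima. Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725, 2026.
19. A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 10(1):81–93, 1990.
20. J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization*, 30(1):1033–1047, 2020.
21. C. Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2(1):26–44, 2018.
22. G. Xu and S. Burer. A copositive approach for two-stage adjustable robust optimization with uncertain right-hand sides. *Computational Optimization and Applications*, 70:33–59, 2018.
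23. Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer, 2004.
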